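\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem*{conjecture}{Planted clique conjecture}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Spectral Separation Is Necessary for Learning Communities:\\ Tight Reductions from Planted Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Efficient methods for learning communities need a much larger separation $p-q$ between edge probabilities than exhaustive search does. Chen and Xu conjectured in 2014 that this is unavoidable. Reductions from planted clique have fallen short of their threshold, because detecting a community is easier than recovering it. We derive the recovery conjecture for dense graphs from the partite planted clique conjecture, and we prove the analogous statement for uniform hypergraphs of every order. The ordinary planted clique conjecture gives the same threshold if edges may be added inside the community. We deduce lower bounds for mixed membership block models and folksonomies that match the separation required by spectral and tensor methods. The main idea is to let the reduction generate its own side information about the community and hide it in the noise.
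\end{abstract}

\section{Introduction}

A guarantee for community detection usually comes with a separation requirement. The connectivity $p$ within a community must exceed the connectivity $q$ across communities by some margin. Consider a dense graph with $n$ nodes and communities of size $s\ge\sqrt n$. Spectral and convex methods need $p-q\gtrsim\sqrt n/s$, while exhaustive search needs only $p-q\gtrsim 1/\sqrt s$, up to logarithms \cite{CX,McS}. For $k$ overlapping communities with Dirichlet memberships of concentration $\alpha_0$, the tensor method of \cite{AGHK} assumes $p-q\gtrsim(\alpha_0+1)k/\sqrt n$. Anandkumar and Sedghi \cite{AS} extended that method to social tagging hypergraphs, replacing the Dirichlet assumption by a fraction of pure nodes. For constant $q$ their requirement is $p-q\gtrsim(k^3/n)^{1/4}$.

How far can such requirements be relaxed by any efficient algorithm? The basic case is that of one community. Chen and Xu \cite{CX} conjectured that $\sqrt n/s$ is the limit. This statement is now called the \emph{planted dense subgraph recovery conjecture}. Deriving it from the hardness of planted clique has been a standing problem in average-case complexity \cite{HWX,BBH,BB,BJ}.

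The difficulty is that counting edges detects the community as soon as $p-q\gg(\sqrt n/s)^2$. Above this level, a reduction cannot send planted clique instances to graphs with a community and also send null instances to Erd\H{o}s--R\'enyi graphs of density $q$. It must reproduce the edge count, the degrees and every other visible trace of a community whose location it does not know.

In this paper, we give a reduction that does so. It first draws weak hints about the community, and only then decides how the hidden clique is mapped to a community consistent with the hints.

\subsection{Summary of Results}

The partite planted clique conjecture concerns a clique with one vertex in each part of a given partition. Assuming it, we show that no polynomial-time algorithm recovers communities when $p-q$ is a factor $n^{\epsilon}$ below the following thresholds. Here $q$ is constant and $\epsilon>0$ is arbitrary.

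\begin{center}
\begin{tabular}{lll}
Model & Threshold & Clique problem\\ \hline
One community of size $s\ge\sqrt n$ in a graph & $\sqrt n/s$ & graph\\
One community in a $d$-uniform hypergraph & $(\sqrt n/s)^{d-1}$ & $d$-uniform\\
Dirichlet mixed memberships, $\sqrt k\le\alpha_0\ll k$ & $\alpha_0k/\sqrt n$ & graph\\
Mixed memberships with a fraction of pure nodes & $k/\sqrt n$ & graph\\
Folksonomy with a fraction of pure nodes & $k/n$ & graph
\end{tabular}
\end{center}

The first row is the recovery conjecture in the dense regime, and the second is its hypergraph version \cite{LZ}. The third is the separation assumed in \cite{AGHK}. The last two are attained by a standard spectral method. The lower bounds exclude even very weak recovery: no efficient estimate beats the constant vector by a factor $n^\epsilon$ in correlation with the community.

All five bounds follow from one theorem about the Gaussian model $\lambda u^{\otimes d}+W$ with a sparse nonnegative vector $u$. That theorem includes submatrix localization with independent Gaussian noise. It loses only polylogarithmic factors under the stronger form of the conjecture, for cliques of size $o(\sqrt N)$ among $N$ vertices.

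The results have two main limitations. They are tight for dense networks, but not when $q$ is polynomially small. Also, without the partite promise we obtain the first two rows only in a semirandom model, where some edges are added inside the community.

\subsection{Related Work}

Ma and Wu \cite{MW} and Hajek, Wu and Xu \cite{HWX} proved tight planted clique lower bounds for \emph{detecting} a submatrix or a dense subgraph. Cai, Liang and Rakhlin \cite{CLR} reached the recovery threshold over a composite class of noise distributions, which does not settle the canonical model. Brennan, Bresler and Huleihel \cite{BBH} reached it for signed spikes, where detection is also hard, and used the recovery conjecture as a separate assumption.

Brennan and Bresler \cite{BB} introduced the partite conjecture. From it they obtained the recovery threshold against an adversary who deletes edges outside the community. The closest work is that of Bresler and Jiang \cite{BJ}. Under the partite conjecture, they proved that recovery is strictly harder than detection in the canonical model. Their bound is about $(\sqrt n/s)^{3/2}$, between the detection threshold $(\sqrt n/s)^2$ and the conjectured $\sqrt n/s$. To our knowledge, no earlier reduction closes this gap.

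The threshold is known for low-degree polynomial estimators, in graphs \cite{SW,SoW} and in hypergraphs \cite{LZ,FS}. Li \cite{Li} gives evidence for detection--recovery gaps from the low-degree heuristic. Hopkins and Steurer \cite{HS} study the Dirichlet model through low-degree methods. Our bounds apply to all polynomial-time algorithms, conditionally on planted clique.

Several ingredients are borrowed. The conversion of bits to Gaussians and the splitting of Gaussians are from \cite{MW,BBH}. Multiplying by a centered design matrix, and guessing clique vertices to fill in missing entries, are from \cite{BB,BJ}. Simulating all communities but one is also a known device; see \cite{KVWX}. What we add is the use of self-generated hints, together with Lemma~\ref{lem:hide}, which shows that they leave the noise essentially unchanged.

\section{Community Models}\label{sec:model}

\paragraph{One community: }Let $S$ be a uniformly random $s$-subset of $[n]$. In the model $\mathrm{PDS}_d(n,s,p,q)$, each $d$-subset of $[n]$ is a hyperedge independently. Its probability is $p$ if it lies in $S$ and $q$ otherwise.

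\paragraph{Mixed memberships: }Each node $v$ independently draws a vector $\pi_v$ in the probability simplex of $\R^k$. Write $\Pi^c=(\pi_v(c))_v$ for the memberships in community $c$, and put $\Delta=p-q$. In the homogeneous mixed membership block model (MMSB) \cite{ABFX}, there are $n$ nodes. Given the memberships, edges $\{v,w\}$ appear independently with probability $q+\Delta\ip{\pi_v,\pi_w}$.

The homogeneous folksonomy model (MMSF) of \cite{AS} has $n$ users, $n$ tags and $n$ resources. Given the memberships, the hyperedge on user $v$, tag $t$ and resource $w$ appears independently with probability
\begin{equation}\label{eq:mmsf}
\sum_{c=1}^k\pi_w(c)\,\bigl(q+\Delta\pi_v(c)\bigr)\bigl(q+\Delta\pi_t(c)\bigr).
\end{equation}

We use two membership laws. One is $\mathrm{Dirichlet}(\alpha_0/k,\dots,\alpha_0/k)$. The other, $\mathrm{Pure}(\nu)$, equals each basis vector $e_c$ with probability $\nu/k$ and equals $\one/k$ with probability $1-\nu$.

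\paragraph{Gaussian model: }Let $u\in\R^n$ have independent entries with law $\mathsf P$. We observe
\begin{equation}\label{eq:gauss}
Y=\lambda u^{\otimes d}+W,
\end{equation}
where $W$ has $n^d$ independent standard Gaussian entries.

\begin{definition}
A list of unit vectors \emph{$\epsilon$-locates} a nonnegative vector $z$ if it contains some $f$ with
$|\ip{f,z}|\ge n^{\epsilon}\ip{\one/\|\one\|,z}$.
\end{definition}

The constant vector has cosine about $\sqrt{s/n}$, $\sqrt{\alpha_0/k}$ or $1/\sqrt k$ with a community in the models above. When this is polynomially small, any estimate with constant cosine $\epsilon$-locates the community for small $\epsilon$. In particular, exact recovery does.

\paragraph{Planted clique: }Take a $d$-uniform hypergraph on $N=rb$ vertices with hyperedge probability $1/2$, and add all hyperedges inside a set of $r$ vertices. In the \emph{ordinary} problem this set is uniformly random. In the \emph{partite} problem the vertices come in $r$ known parts of size $b$, and the set has one uniformly random vertex in each part.

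\section{Proposed Reduction}\label{sec:method}

\paragraph{Notation: }We write $\|\cdot\|$ for Euclidean and operator norms, and treat tensors as vectors when convenient. A quantity is \emph{negligible} if it is eventually smaller than every inverse power of $n$. Constants may depend on $d$ and on other fixed parameters. For $U\sim\mathsf P$ and a slack parameter $\omega$, put
\[
\rho=\E U,\qquad \ell=\rho\sqrt n,\qquad r=\lceil\sqrt n/\omega\rceil,\qquad b=\lceil\omega\sqrt n\rceil,\qquad \eta=\log^{-3}n .
\]
For a community of size $s$, we have $\ell=s/\sqrt n$. The derivative of $m\mapsto m^{\otimes d}$ is the linear map
\[
T_m v=\sum_{t=1}^d m^{\otimes(t-1)}\otimes v\otimes m^{\otimes(d-t)} .
\]
We use real arithmetic and exact sampling; see \cite{MW} for the usual discretization. Model parameters are assumed to be efficiently computable from $n$.

\paragraph{Preprocessing: }Guess $d-1$ clique vertices and set them aside. In the partite problem, take them from the last $d-1$ parts and discard the rest of those parts. Let $x$ be the indicator of the remaining $r'=r-d+1$ clique vertices. Lemma~\ref{lem:source} below turns the input into tensors
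\begin{equation}\label{eq:Z}
Z_J=\mu\,x^{\otimes|J|}+W_J,\qquad J\subseteq[d],\ |J|\ge2,
\end{equation}
with $\mu=\Theta(1/\log n)$ and independent standard Gaussian noise. Write $Z=(Z_J)_J$.

\paragraph{Hints: }Draw $y_1,\dots,y_n$ independently from the law of $\eta U+G$, where $G\sim\N(0,1)$. These do not depend on the input. Let $\bar y_i$ be $y_i$ clipped to $[-\log n,\log n]$. Let $\mathsf P_i$ be the conditional law of $U$ given $\eta U+G=\bar y_i$.

\paragraph{Design matrix: }Given $y$, draw a matrix $B$ with independent entries. Its rows are indexed by $[n]$ and its columns by the remaining input vertices.
\begin{itemize}
\item \emph{Partite input.} Let $m_i$ be the mean of $\mathsf P_i$. Split $[n]$ into $r'$ nearly equal blocks, one for each part. Draw $B_{ia}\sim\mathsf P_i$ if $a$ lies in the part assigned to $i$, and put $B_{ia}=0$ otherwise.
\item \emph{Ordinary input.} Here we require $\mathsf P$ to be one of the nearly Poisson laws
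\[
\mathsf Q_\vartheta(j)\ \propto\ \vartheta^j e^{\eta^2j(j-1)/2}/j!,\qquad j=0,1,\dots,\lfloor\log n\rfloor .
\]
By Bayes' rule, $\mathsf P_i(j)\propto m_i^j/j!$ on this range, where $m_i=\vartheta e^{\eta\bar y_i-\eta^2/2}$. Draw every $B_{ia}$ from $\mathrm{Poisson}(m_i/r')$.
\end{itemize}
In both cases define
\begin{equation}\label{eq:H}
u=Bx,\qquad H=B-\E[B\mid y],\qquad\text{so that}\qquad u=m+Hx .
\end{equation}
The reduction does not know $u$. By construction, however, $u$ is essentially a sample from the posterior given $y$. Thus $y$ behaves as a noisy observation $\eta u+g$ of it.

\paragraph{Assembly: }Let $L_J$ be the linear map that applies $H$ in the modes of $J$ and inserts $m$ in the other modes. Write $LZ=\sum_{|J|\ge2}L_JZ_J$ and $R=(\lambda/\eta)T_m$. The output at amplitude $\lambda$ is
\begin{equation}\label{eq:Y}
Y=\lambda m^{\otimes d}+\lambda T_m\Bigl(\frac y\eta-m\Bigr)+\frac\lambda\mu LZ+\Gamma,\qquad
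\Gamma\sim\N\Bigl(0,\ I-RR^\top-\frac{\lambda^2}{\mu^2}LL^\top\Bigr).
\end{equation}
The noise $\Gamma$ is fresh. We abandon the run if its covariance is not positive semidefinite.

\begin{algorithm}[h]
\caption{Finding a clique with an algorithm $\mathcal A$ for the Gaussian model}\label{alg}
\begin{algorithmic}[1]
\FOR{each guess of $d-1$ clique vertices, and $n^3$ independent runs for each guess}
\STATE Construct $Z,y,B,H$, and form $Y$ by \eqref{eq:Y} at amplitude $\sqrt2\lambda$.
\STATE Draw a standard Gaussian tensor $W'$. Put $Y_1=(Y+W')/\sqrt2$ and $Y_2=(Y-W')/\sqrt2$.
\FOR{each vector $f$ in the list $\mathcal A(Y_1)$}
\STATE Put $v=Y_2(\cdot,f,\dots,f)$, and select the $r'$ columns $H_a$ with the largest $|\ip{H_a,v}|$.
\STATE If the selected and guessed vertices form a clique, add it to the output.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Analysis of the Reduction}

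\subsection{Assumptions}

\begin{conjecture}
Fix $\delta\in(0,1/2)$, and let $r=\lceil n^{1/2-\delta}\rceil$ and $b=\lceil n^{1/2+\delta}\rceil$. Every randomized polynomial-time algorithm finds a clique of size $r$ with probability $o(1)$.
\end{conjecture}

We write $\mathrm{PC}_d$ for this statement about the ordinary $d$-uniform problem, and $\mathrm{PPC}_d$ for the partite problem. Each follows from its usual detection form, since a random hypergraph is unlikely to contain such a clique. The detection forms of $\mathrm{PPC}_d$ are the $k$-PC and $k$-HPC conjectures of \cite{BB}.

\paragraph{Requirements on the prior: }We call $(\mathsf P,\omega)$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\log^{20}n\le\omega\le n^{1/4},\quad 0\le U\le\log n,\quad \ell=\Omega(1),\quad \rho\le\frac1\omega,\quad \E U^2\ge\frac{\rho}{\log^3n},
\end{equation}
and if $\mathsf P$ and the laws $\mathsf P_i$ can be sampled, and their means computed, in polynomial time. We use only finitely supported laws and truncated Beta laws, for which these computations are routine.

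\subsection{Guarantees}

\begin{theorem}[Recovery of one community]\label{thm:one}
Fix $d\ge2$ and $\epsilon\in(0,1/2)$. Let $\sqrt n\le s\le n^{1-\epsilon}$ and $0<q<p<1$, with
\[
p-q\ \le\ n^{-\epsilon}\,q(1-q)\,\bigl(\sqrt n/s\bigr)^{d-1}.
\]
\begin{enumerate}
\item[(a)] Under $\mathrm{PPC}_d$, every polynomial-time algorithm given a sample of $\mathrm{PDS}_d(n,s,p,q)$ $\epsilon$-locates $\one_S$ with probability $o(1)$.
\item[(b)] Under $\mathrm{PC}_d$, the same holds after a suitable efficient adversary, who knows $S$, adds hyperedges inside $S$.
\end{enumerate}
\end{theorem}

\paragraph{Remark: }For $q(1-q)=n^{-o(1)}$, part (a) matches known spectral and convex algorithms up to the factor $n^{\epsilon+o(1)}$ \cite{CX,LZ}.

\begin{theorem}[Mixed memberships]\label{thm:mixed}
Assume $\mathrm{PPC}_2$, and fix $q,\nu\in(0,1)$ and $\epsilon\in(0,1/2)$. In each case below, the expected fraction of the vectors $\Pi^1,\dots,\Pi^k$ that a polynomial-time algorithm $\epsilon$-locates is $o(1)$.
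\begin{enumerate}
\item[(a)] Dirichlet MMSB with $\sqrt k\le\alpha_0\le kn^{-\epsilon}$, $\alpha_0k\le\sqrt n$ and $0<p-q\le n^{-\epsilon}\alpha_0k/\sqrt n$.
\item[(b)] MMSB with law $\mathrm{Pure}(\nu)$, $n^\epsilon\le k\le\sqrt n$ and $0<p-q\le n^{-\epsilon}k/\sqrt n$.
\item[(c)] MMSF with law $\mathrm{Pure}(\nu)$, $n^\epsilon\le k\le\sqrt n$ and $0<p-q\le n^{-\epsilon}k/n$.
\end{enumerate}
\end{theorem}

A standard argument in the style of \cite{McS} shows that (b) and (c) are tight.

\begin{proposition}[Matching algorithm]\label{prop:upper}
Fix $q,\nu\in(0,1)$ and let $2\le k\le\sqrt n$ with $k\to\infty$. Suppose $\Delta\sqrt n/k\to\infty$ in the model of (b), or $\Delta n/k\to\infty$ in the model of (c). With probability $1-o(1)$, a polynomial-time algorithm lists, for all but $o(k)$ communities $c$, a vector having cosine at least $1/2$ with $\Pi^c$.
\end{proposition}

Both theorems follow from the next statement, which involves no conjecture.

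\begin{theorem}[Reduction to the Gaussian model]\label{thm:main}
Let $(\mathsf P,\omega)$ be admissible and let $\lambda=\omega^{-(d+1)}\ell^{-(d-1)}$. Let $\mathcal E$ be an event determined by $u$, of probability at least $n^{-2}$. Suppose a polynomial-time algorithm $\mathcal A$, given \eqref{eq:gauss}, lists a unit vector $f$ with
\[
|\ip{f,u}|\ge\omega^4\ell
\]
with probability $\gamma$ conditional on $\mathcal E$. Then Algorithm~\ref{alg} runs in polynomial time and finds the partite planted clique with probability at least $\gamma-o(1)$. If $\mathsf P=\mathsf Q_\vartheta$, the same holds for the ordinary planted clique.
\end{theorem}

\paragraph{Remark: }Smaller amplitudes are covered by adding noise. With $\omega=\log^{20}n$, the clique size is within polylogarithmic factors of $\sqrt N$, and the amplitude is within such factors of $\ell^{-(d-1)}$.

\section{Overview of Proof}

\subsection{Form of the Output}

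We fix the clique and consider a run with a correct guess. The next two lemmas are proved in Appendix~\ref{app:red}.

\begin{lemma}[Gaussian form of the input]\label{lem:source}
The tensors \eqref{eq:Z} can be produced in polynomial time, with negligible error in total variation.
\end{lemma}

\begin{lemma}[Properties of the design]\label{lem:design}
Assume \eqref{eq:adm}. Up to negligible error in total variation, $u\sim\mathsf P^{\otimes n}$, and $g=y-\eta u$ is standard Gaussian and independent of $u$. Moreover, except with negligible probability, $\|H\|\le\omega\sqrt\ell$ and every column satisfies
\[
\|H_a\|_1=O(\omega\ell),\qquad \ip{H_a,u}=x_aV_a+O\bigl(\sqrt{\omega\ell}\,\log^4n\bigr),\qquad\text{where } V_a=\Omega(\omega\ell/\log^3n).
\]
\end{lemma}

Expanding \eqref{eq:H} gives
\begin{equation}\label{eq:expand}
u^{\otimes d}=m^{\otimes d}+T_m(u-m)+\sum_{|J|\ge2}L_J\,x^{\otimes|J|}.
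\end{equation}
Ignore the slack for a moment, so that $\|H\|\approx\sqrt\ell$, $\|m\|\approx\ell$ and $\lambda\approx\ell^{-(d-1)}$. Computing a term of degree $j$ in $x$ from the input creates noise of size about
\[
\lambda\|H\|^j\|m\|^{d-j}\approx\ell^{1-j/2}.
\]
This is affordable for $j\ge2$, but not for $j=1$. The linear term carries the information in the degrees, and it is the obstacle to a tight reduction. Formula \eqref{eq:Y} takes this term from the hints instead.

Substituting $y=\eta u+g$ and \eqref{eq:expand} into \eqref{eq:Y}, we find that conditionally on $(y,B)$,
\begin{equation}\label{eq:cond}
Y\ \sim\ \N\bigl(\lambda u^{\otimes d}+Rg,\ I-RR^\top\bigr).
\end{equation}

\subsection{Hiding the Hints}

If $R$ were fixed, averaging \eqref{eq:cond} over $g$ would give exactly standard Gaussian noise. But $R$ depends on $m$, which depends on $g$. The key lemma says that this circular dependence costs little, with a bound that does not depend on the dimension.

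\begin{lemma}[Hiding the hints]\label{lem:hide}
For each $d\ge2$ there are $\kappa_d,C_d>0$ with the following property. Let $g\sim\N(0,I_n)$, and let $h_i=h_i(g_i)$ be measurable functions with $|h_i|\le n^{-1/2}$. Put $R=\kappa T_h$, where $0\le\kappa\le\kappa_d$. Given $g$, draw $W\sim\N(Rg,I-RR^\top)$. Then
\[
\chi^2\bigl(\mathrm{Law}(W)\,\big\|\,\N(0,I)\bigr)\le C_d\kappa^2 .
\]
\end{lemma}

The proof is in Appendix~\ref{app:hide}. It gives the law of the output.

\begin{proposition}[Law of the output]\label{prop:law}
Assume \eqref{eq:adm} and $\lambda\le2\omega^{-(d+1)}\ell^{-(d-1)}$. Up to negligible error in the joint law of $(u,Y)$, we have $u\sim\mathsf P^{\otimes n}$, and the law of $Y$ given $u$ is within $o(1)$ of $\N(\lambda u^{\otimes d},I)$ in total variation, uniformly in $u$.
\end{proposition}

It remains to decode the clique and to pass from Gaussians to edges. A weak estimate of $u$ becomes accurate after one power iteration on an independent copy of $Y$, and then the columns of $H$ identify the clique. For mixed memberships, we hide $u$ in one community and sample the other communities ourselves. See Appendices~\ref{app:red} and~\ref{app:models}.

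\section{Conclusion}

For dense graphs and hypergraphs, the recovery conjecture need not be a separate assumption. It follows from the hardness of partite planted clique, and so do the spectral separation requirements in several mixed membership models. Three questions remain open. The first is to obtain tight bounds when $q$ is polynomially small. The second is to remove the partite promise from Theorem~\ref{thm:one}(a). The third is to treat $\nu=1$ and small $\alpha_0$, where revealing the other communities gives away too much about the hidden one.

\appendix

\section{Hiding the Hints: Proof of Lemma~\ref{lem:hide}}\label{app:hide}

Since $\|h\|\le1$, we have $\|R\|\le d\kappa$. We take $\kappa_d$ small throughout. Write $\varphi_K$ for the density of $\N(0,K)$, and $\varphi$ for a standard Gaussian density in any dimension. For an $n\times n$ matrix $C$, put
\[
K(C)=\begin{pmatrix}I&C\\ C^\top&I\end{pmatrix}.
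\]

\paragraph{An identity for the second moment: }First let $R,R'$ be fixed matrices of norm less than one. Let $p_{R,g}$ be the density of $\N(Rg,I-RR^\top)$. For independent standard Gaussian vectors $X,\xi,\xi'$, put
\[
G=R^\top X+(I-R^\top R)^{1/2}\xi,\qquad G'=R'^\top X+(I-R'^\top R')^{1/2}\xi' .
\]
The vector $G$ is standard Gaussian, and $X$ given $G=g$ has density $p_{R,g}$. By Bayes' rule, $G$ given $X=z$ has density $\varphi(g)p_{R,g}(z)/\varphi(z)$. The same holds for $G'$. The vectors $G,G'$ are independent given $X$, and their joint covariance is $K(R^\top R')$. Therefore
\[
\varphi(g)\varphi(g')\int\frac{p_{R,g}(z)\,p_{R',g'}(z)}{\varphi(z)}\,dz=\varphi_{K(R^\top R')}(g,g').
\]
This identity holds for every $R,R',g,g'$. We may thus substitute $R=\kappa T_h$ and $R'=\kappa T_{h'}$, where $h=h(g)$ and $h'=h(g')$. Integrating over $g,g'$ gives
\begin{equation}\label{eq:second}
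1+\chi^2=\iint\varphi_{K(C)}(g,g')\,dg\,dg',
\end{equation}
where $C=C(g,g')=\kappa^2T_h^\top T_{h'}$. With $\alpha=\ip{h,h'}$, the definition of $T_h$ gives
\[
C=\kappa^2\bigl(d\,\alpha^{d-1}I+d(d-1)\,\alpha^{d-2}\,h'h^\top\bigr).
\]

\paragraph{Choice of a reference measure: }Let $\E_\sigma$ denote expectation under $(g,g')\sim\N(0,K(\sigma I))$. The function $a(\sigma)=\E_\sigma\alpha$ is continuous for $|\sigma|<1$ and takes values in $[-1,1]$. By the intermediate value theorem, some $\sigma\in[-d\kappa^2,d\kappa^2]$ satisfies
\[
\sigma=d\kappa^2a(\sigma)^{d-1}.
\]
Fix this $\sigma$, and write $a=a(\sigma)$, $K_0=K(\sigma I)$ and $K=K(C)$. Then
\begin{equation}\label{eq:D}
D:=C-\sigma I=\beta_1I+\beta_2\,h'h^\top,\qquad |\beta_1|\le d^2\kappa^2|\alpha-a|,\qquad|\beta_2|\le d^2\kappa^2 .
\end{equation}
Equation \eqref{eq:second} becomes $1+\chi^2=\E_\sigma[\varphi_K/\varphi_{K_0}]$.

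\paragraph{A pointwise bound on the ratio: }Put $E=K-K_0$ and
\[
\binom{w}{w'}=K_0^{-1}\binom{g}{g'}=\frac1{1-\sigma^2}\binom{g-\sigma g'}{g'-\sigma g}.
\]
Since $K$ is positive definite,
\[
K^{-1}=K_0^{-1}-K_0^{-1}EK_0^{-1}+K_0^{-1}EK^{-1}EK_0^{-1}\ \succeq\ K_0^{-1}-K_0^{-1}EK_0^{-1}.
\]
The matrix $F=K_0^{-1/2}EK_0^{-1/2}$ has norm at most $1/2$. Hence $-\log\det(I+F)\le-\tr F+\|F\|_F^2$. We also have $\|F\|_F^2\le8\|D\|_F^2$ and $\tr F=2\theta\tr D$, where $\theta=-\sigma/(1-\sigma^2)=\E_\sigma[w_iw_i']$. Together these give
\begin{equation}\label{eq:ratio}
\log\frac{\varphi_K}{\varphi_{K_0}}(g,g')\le w^\top Dw'-\theta\tr D+4\|D\|_F^2 .
\end{equation}
Define
\[
X_1=\sqrt n(\alpha-a),\quad X_2=\frac1{\sqrt n}\sum_i(w_iw_i'-\theta),\quad X_3=\ip{w,h'},\quad X_4=\ip{w',h}.
\]
By \eqref{eq:D}, the right side of \eqref{eq:ratio} is at most
\[
\sqrt n\,\beta_1X_2+\beta_2(X_3X_4-\theta\alpha)+8n\beta_1^2+8\beta_2^2\ \le\ C_d'\kappa^2Q,
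\]
where $Q=1+X_1^2+|X_1X_2|+|X_3X_4|$.

\paragraph{Tail bounds: }Under the reference measure the pairs $(g_i,g_i')$ are independent. Below, $c>0$ denotes an absolute constant.

The summands of $\alpha$ lie in $[-1/n,1/n]$. So $|X_1|\le2\sqrt n$, and Hoeffding's inequality gives $\Pbb(|X_1|>t)\le2e^{-ct^2}$. The summands of $X_2$ are centered and sub-exponential, so
\[
\Pbb(|X_2|>t)\le2\exp\bigl(-c\min(t^2,t\sqrt n)\bigr).
\]
Consider the event $|X_1X_2|>t$. If $t\le n$, it forces $|X_1|$ or $|X_2|$ to exceed $\sqrt t$. If $t>n$, it forces $|X_2|>t/(2\sqrt n)$. In both cases its probability is at most $4e^{-ct}$.

The vector $w$ is independent of $g'$, and hence of $h'$. Given $h'$, the variable $X_3$ is therefore centered Gaussian with variance at most $2$. The same holds for $X_4$ given $h$. So $|X_3X_4|\le(X_3^2+X_4^2)/2$ has an exponential tail as well.

It follows that $\E_\sigma e^{c_0Q}\le2$ for an absolute constant $c_0>0$. When $C_d'\kappa^2\le c_0$, Jensen's inequality gives
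\[
1+\chi^2\le\E_\sigma e^{C_d'\kappa^2Q}\le2^{C_d'\kappa^2/c_0}\le1+C_d'\kappa^2/c_0 .
\]
This proves the lemma. \qed

\section{Correctness of the Reduction}\label{app:red}

\subsection{Proof of Lemma~\ref{lem:source}}

Let $a_1,\dots,a_{d-1}$ be the guessed clique vertices. For each set $A$ of remaining vertices with $1\le|A|\le d$, read the bit of the hyperedge $A\cup\{a_1,\dots,a_{d-|A|}\}$. These bits are independent. The bit equals one if $x_A:=\prod_{a\in A}x_a=1$, and is fair otherwise.

Put $\mu_0=1/\log n$. Replace a one by a sample of $\N(\mu_0,1)$. Replace a zero by a sample from the density proportional to $(2\varphi(t)-\varphi(t-\mu_0))_+$. The expression inside the positive part is negative only for $t>(\log2)/\mu_0$, and its negative part has negligible integral. In either case, the result is $\N(\mu_0x_A,1)$ up to negligible error.

One sample of $\N(z,1)$ yields $t$ independent samples of $\N(z/\sqrt t,1)$. To get them, append $t-1$ fresh standard Gaussians and apply an orthogonal matrix with first column $\one/\sqrt t$. An entry of $x^{\otimes|J|}$ equals $x_A$, where $A$ is its set of distinct indices. Each $A$ occurs at most $t=O(1)$ times in \eqref{eq:Z}. So we may take $\mu=\mu_0/\sqrt t$. \qed

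\subsection{Proof of Lemma~\ref{lem:design}}

\paragraph{Law of $(u,y)$: }In the partite case, each part contains exactly one clique vertex. Given $y$, the entries $u_i$ are therefore independent with laws $\mathsf P_i$. In the ordinary case they are independent $\mathrm{Poisson}(m_i)$ variables. Here $\vartheta\sim\rho$ and $m_i=o(1)$, so they exceed $\log n$ with negligible probability, and their laws are negligibly far from $\mathsf P_i$. Clipping changes some $y_i$ with negligible probability. Up to negligible error, $(u_i,y_i)$ are thus independent copies of $(U,\eta U+G)$.

\paragraph{Moments of $B$: }We have $|\eta U\bar y_i-\eta^2U^2/2|\le2/\log n$. The density of $\mathsf P_i$ with respect to $\mathsf P$ is therefore $1+o(1)$, uniformly. In both constructions, for every $y$,
\begin{equation}\label{eq:m}
\rho/2\le m_i\le2\rho,\qquad\text{and so}\qquad\|m\|\le2\ell .
\end{equation}
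By \eqref{eq:adm}, the variance of $\mathsf P_i$ lies between $\rho/(3\log^3n)$ and $2\rho\log n$. Also $b$ and $n/r'$ are both $\Theta(\omega\sqrt n)$.

Condition on $y$. In both constructions, the means of the entries in a column of $B$ sum to $O(\omega\ell)$. The variances in a row or column sum to $O(\omega\ell\log n)$. Finally,
\[
V_a:=\sum_i\Var(B_{ia}\mid y)=\Omega(\omega\ell/\log^3n).
\]

\paragraph{Concentration: }In the partite case, $B_{ia}$ and $u_i$ are at most $\log n$. In the ordinary case, truncating them at $\log n$ changes the probabilities and moments below negligibly. We apply Proposition~\ref{prop:bern} three times.

Applied to the entries of $H$, it gives
\[
\|H\|=O\bigl(\sqrt{\omega\ell}\,\log^{3/2}n+\log^3n\bigr)\le\omega\sqrt\ell .
\]
Applied to a column sum of $B$, it gives $\|H_a\|_1=O(\omega\ell)$. Last, $\ip{H_a,u}=\sum_iH_{ia}u_i$ is a sum of independent terms, and its mean is $x_aV_a$. The terms are bounded by $\log^2n$ and have total variance $O(\omega\ell\log^3n)$. This gives the stated deviation. A union bound covers all columns. \qed

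\subsection{Proof of Proposition~\ref{prop:law}}

For $|J|\ge2$, Lemma~\ref{lem:design}, \eqref{eq:m} and $\ell=\Omega(1)$ give
\[
\|L_J\|\le(\omega\sqrt\ell)^{|J|}(2\ell)^{d-|J|}=O(\omega^d\ell^{d-1}).
\]
Hence $(\lambda/\mu)\|L\|=O(\log n/\omega)=o(1)$. Next, $R=\kappa T_h$ with
\[
h=\frac m{2\ell},\qquad|h_i|\le n^{-1/2},\qquad\kappa=\frac{\lambda(2\ell)^{d-1}}\eta=o(1).
\]
So the covariance in \eqref{eq:Y} is positive definite except with negligible probability.

The tensors $W_J$ are independent of $(y,B)$. Given $(y,B)$, their contribution to $Y$ and the noise $\Gamma$ add up to a centered Gaussian with covariance $I-RR^\top$. This proves \eqref{eq:cond}, and that conditional law depends only on $(u,y)$.

Replace $(u,y)$ by its exact law from Lemma~\ref{lem:design}, at negligible cost, and condition on $u$. Then $g$ is standard Gaussian, and $h_i$ is a function of $y_i=\eta u_i+g_i$ alone. By Lemma~\ref{lem:hide}, $Y-\lambda u^{\otimes d}$ is within $O(\kappa)$ of $\N(0,I)$ in total variation. \qed

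\subsection{Proof of Theorem~\ref{thm:main}}

Fix the clique and a correct guess. The vectors $u$ of different runs are independent of each other and of the input hyperedges. Except with negligible probability, one of the $n^3$ runs has $u\in\mathcal E$. The first such run, together with the input, is distributed as a single run conditioned on $\mathcal E$. Negligible errors remain negligible under this conditioning.

By Proposition~\ref{prop:law}, at a cost of $o(1)$ we may treat $Y_1,Y_2$ as independent observations \eqref{eq:gauss} of $u$. So with probability at least $\gamma-o(1)$, some listed $f$ has $|\ip{f,u}|\ge\omega^4\ell$ and gives
\[
v=\zeta u+\xi,\qquad \|\xi\|_\infty\le\log n,\qquad |\zeta|=\lambda|\ip{f,u}|^{d-1}\ge\omega^{3d-5}\ge\omega .
\]
Here we used that $\xi$ is standard Gaussian, because $f$ is independent of the noise in $Y_2$.

Intersect this event with the event of Lemma~\ref{lem:design}. Using $|\ip{H_a,\xi}|\le\|H_a\|_1\|\xi\|_\infty$, we obtain
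\[
\ip{H_a,v}/\zeta=x_aV_a+O\bigl(\sqrt{\omega\ell}\,\log^4n+\ell\log n\bigr).
\]
The error is $o(\omega\ell/\log^3n)$, since $\omega\ge\log^{20}n$. The $r'$ largest scores therefore belong exactly to the clique vertices. There are polynomially many runs, and each takes polynomial time. \qed

\section{From Gaussians to Networks}\label{app:models}

In both proofs below we take $\omega=n^{\epsilon/(4d+4)}$, where $n$ is the dimension of the Gaussian model. By Theorem~\ref{thm:main} and the relevant conjecture, no polynomial-time algorithm achieves $|\ip{f,u}|\ge\omega^4\ell$ with probability bounded away from zero.

\subsection{Proof of Theorem~\ref{thm:one}}

For (a), take $\mathsf P=\mathrm{Bernoulli}(s/n)$. For (b), take $\mathsf P=\mathsf Q_\vartheta$, with $\vartheta$ chosen so that $\Pbb(U\ne0)=s/n$. Both choices are admissible, with $\ell=\Theta(s/\sqrt n)$. Let $S$ be the support of $u$, and let $\mathcal E$ be the event $|S|=s$. This event has probability at least $1/(n+1)$, and $S$ is uniform given $\mathcal E$.

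Given an observation \eqref{eq:gauss}, include each hyperedge $\{i_1<\dots<i_d\}$ with probability
\[
q+\frac{p-q}\lambda\,Y_{i_1\dots i_d},
\]
clipped to $[0,1]$. We have $(p-q)/\lambda=O(q(1-q)n^{-3\epsilon/4})$. Except with negligible probability, the entries of $Y$ are $O(\log n)$, and there is no clipping. Up to negligible error, given $u$ the hyperedges are therefore independent, with probabilities $q+(p-q)u_{i_1}\cdots u_{i_d}$.

In (a) this is exactly $\mathrm{PDS}_d(n,s,p,q)$. In (b) the probabilities are at least $p$ inside $S$ and equal $q$ elsewhere. An adversary obtains this law from $\mathrm{PDS}_d$ by drawing the nonzero weights $u_i$ and adding hyperedges inside $S$.

Suppose $f$ $\epsilon$-locates $\one_S$. Its entrywise absolute value satisfies $\ip{|f|,u}\ge n^\epsilon s/\sqrt n\ge\omega^4\ell$ for large $n$. So this can happen only with probability $o(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:mixed}}

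Here $d=2$ and $\lambda=\omega^{-3}/\ell$.

\begin{lemma}[Quadratic edge probabilities]\label{lem:quad}
Assume \eqref{eq:adm} and $U\le1$. Let $\Psi(u)=\Psi_0+\Psi_1u+\Psi_2(u\otimes u)$ be a known map to a space of polynomial dimension. Suppose that its coordinates are bounded away from $0$ and $1$, and that
\[
\|\Psi_1\|\le\omega^{-4},\qquad\ell\,\|\Psi_2\|\le\omega^{-4}.
\]
From \eqref{eq:gauss} one can generate in polynomial time bits that, given $u$, are independent with means $\Psi(u)$. The error in their joint law with $u$ is $o(1)$ in total variation.
\end{lemma}

\begin{proof}
Split $Y$ as in Algorithm~\ref{alg} into independent copies $Y',Y''$ of amplitude $\lambda'=\lambda/\sqrt2$. The vector $v=Y''\one/\sqrt n$ has law $\N(\lambda'n^{-1/2}\ip{\one,u}\,u,\ I)$ given $u$. By Cauchy--Schwarz,
\[
\lambda'\,\E\Bigl[\bigl|n^{-1/2}\ip{\one,u}-\ell\bigr|\,\|u\|\Bigr]\le\lambda'\sqrt n\,\E U^2\le\lambda'\ell=o(1).
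\]
So we may treat $v$ as a sample of $\N(\lambda'\ell u,I)$.

Given $u$, the vector $\Psi_0+\Psi_1v/(\lambda'\ell)+\Psi_2Y'/\lambda'$ is then Gaussian with mean $\Psi(u)$. Its covariance is known and is at most $4\omega^{-2}I$. Add Gaussian noise to make the covariance exactly $4\omega^{-2}I$. Use the resulting independent coordinates, clipped to $[0,1]$, as coin biases. Clipping has negligible probability.
\end{proof}

The communities are exchangeable. It therefore suffices to show that $\Pi^1$ is $\epsilon$-located with probability $o(1)$. In each case we sample auxiliary variables independently of $u$, and generate the network by Lemma~\ref{lem:quad}. We then check that locating $\Pi^1$ gives a unit vector whose inner product with $u$ is $\Omega(n^\epsilon\ell)$, which exceeds $\omega^4\ell$.

\paragraph{Part (a): }Put $a=\alpha_0/k\le1$, and note that $\alpha_0\ge n^\epsilon$. A Dirichlet vector can be written as
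\[
\pi_v=z_ve_1+(1-z_v)\pi_v' .
\]
Here $z_v\sim\mathrm{Beta}(a,\alpha_0-a)$, and $\pi_v'$ is an independent Dirichlet vector on the coordinates $2,\dots,k$. We sample the $\pi_v'$ ourselves.

Put $M=\log^2n/\alpha_0$. Each $z_v$ and each coordinate of $\pi_v'$ is stochastically dominated by $\mathrm{Beta}(1,\alpha_0-2)$. So all of them are at most $M$, except with negligible probability. Let $\mathsf P$ be the law of $z_v/M$ conditioned on $z_v\le M$, and put $z_v=Mu_v$. The first two Beta moments give
\[
\rho\sim\frac1{kM},\qquad\ell\sim\frac{\sqrt n}{kM},\qquad\frac{\E U^2}\rho\sim\frac{a+1}{M(\alpha_0+1)}=\Theta(\log^{-2}n).
\]
Thus $\mathsf P$ is admissible.

With $K_{vw}=\ip{\pi_v',\pi_w'}$, the edge probabilities are
\[
\Psi(u)_{vw}=q+\Delta\bigl(M^2u_vu_w+(1-Mu_v)(1-Mu_w)K_{vw}\bigr).
\]
Hence $\|\Psi_2\|\le2\Delta M^2$ and $\|\Psi_1\|\le2\Delta M\max_v(\sum_{w\ne v}K_{vw}^2)^{1/2}$.

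The covariance of $\pi_w'$ has norm $O(1/(k\alpha_0))$, and $\|\pi_v'\|^2\le M$. Since $\alpha_0^2\ge k$,
\[
\E[K_{vw}^2\mid\pi_v']=O\Bigl(\frac1{k^2}+\frac M{k\alpha_0}\Bigr)=O\Bigl(\frac{\log^2n}{k^2}\Bigr).
\]
Given $\pi_v'$, the variables $K_{vw}^2$ are independent and lie in $[0,1]$. As $n\ge k^2$, Proposition~\ref{prop:bern} gives $\sum_{w\ne v}K_{vw}^2=O(n\log^2n/k^2)$ for all $v$. Both $\|\Psi_1\|$ and $\ell\|\Psi_2\|$ are therefore
\[
O\Bigl(\frac{\Delta\sqrt n\log^3n}{\alpha_0k}\Bigr)=O(n^{-\epsilon}\log^3n)\le\omega^{-4},
\]
and Lemma~\ref{lem:quad} applies. Finally, $\Pi^1=Mu$, and $\ip{\one,u}/\sqrt n\ge\ell/2$ with probability $1-o(1)$. So locating $\Pi^1$ gives $|\ip{f,u}|\ge n^\epsilon\ell/2$.

\paragraph{Part (b): }For each node, sample $\pi_v^0$ equal to $e_c$ with probability $\nu/k$ for each $c\ge2$, and equal to $\one/k$ otherwise. Let $\chi_v$ indicate the last case. Take $\mathsf P=\mathrm{Bernoulli}(\rho)$ and put
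\[
\rho=\frac{\nu/k}{1-\nu+\nu/k},\qquad z_v=\chi_vu_v,\qquad\pi_v=\pi_v^0+z_v(e_1-\one/k).
\]
The $\pi_v$ are independent with law $\mathrm{Pure}(\nu)$. The prior is admissible, with $\ell=\Theta(\sqrt n/k)$. A direct calculation gives
\begin{equation}\label{eq:pair}
\ip{\pi_v,\pi_w}=\ip{\pi_v^0,\pi_w^0}-\frac{z_v(1-\chi_w)+(1-\chi_v)z_w}k+\Bigl(1-\frac1k\Bigr)z_vz_w .
\end{equation}
Hence $\|\Psi_2\|\le\Delta$ and $\|\Psi_1\|=O(\Delta\sqrt n/k)$, and Lemma~\ref{lem:quad} applies.

We have $\Pi^1\le u+\one/k$ entrywise. Also $\ip{\one,\Pi^1}\ge n/(2k)$ with probability $1-o(1)$. So locating $\Pi^1$ gives $\ip{|f|,u}\ge(n^\epsilon/2-1)\sqrt n/k=\Omega(n^\epsilon\ell)$.

\paragraph{Part (c): }Use the construction of (b) on all $3n$ nodes. Expanding \eqref{eq:mmsf} gives the hyperedge probability
\[
q^2+q\Delta\bigl(\ip{\pi_v,\pi_w}+\ip{\pi_t,\pi_w}\bigr)+\Delta^2\tau_{vtw},\qquad\tau_{vtw}=\sum_c\pi_v(c)\pi_t(c)\pi_w(c).
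\]
Let $\tau^0$ be the same cubic expression in the known vectors $\pi^0$. We first show that $\tau$ can be replaced by $\tau^0$.

Call a node $v$ hidden if $z_v=1$. With probability $1-o(1)$ there are $O(n/k)$ hidden nodes. The tensors $\tau$ and $\tau^0$ differ only on the $O(n^3/k)$ triples that contain one. On those triples both are at most $1/k$, unless all three nodes are hidden. It follows that $\|\tau-\tau^0\|^2=O(n^3/k^3)$. All hyperedge probabilities are bounded away from $0$ and $1$. Given the memberships, the replacement thus costs Kullback--Leibler divergence
\[
O(\Delta^4n^3/k^3)=O(k/n)=o(1).
\]

After the replacement, the probabilities are quadratic in $u$ by \eqref{eq:pair}. Each pair of nodes lies in at most $n$ triples. Hence $\|\Psi_2\|=O(\Delta\sqrt n)$ and $\|\Psi_1\|=O(\Delta n/k)$. Both $\|\Psi_1\|$ and $\ell\|\Psi_2\|$ are $O(n^{-\epsilon})$, so Lemma~\ref{lem:quad} applies. We finish as in (b). \qed

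\subsection{Proof of Proposition~\ref{prop:upper}}

In the MMSB, let $A$ be the adjacency matrix and put $\Delta'=\Delta$. In the MMSF, let $A_{vw}$ be $n^{-1/2}$ times the number of hyperedges on user $v$ and resource $w$, and put $\Delta'=\Delta\sqrt n$.

Given the memberships, $A=\bar A+E$, where $\bar A$ has rank at most $k$. With probability $1-o(1)$ we have $\|E\|=O(\sqrt n)$. Each row of $\bar A$ is one of $k+1$ centers, determined by the membership vector of its node. Any two centers differ by $\Omega(\Delta')$ on the pure columns of some community. They are therefore at distance at least a known value $D=\Omega(\Delta'\sqrt{n/k})$, with probability $1-o(1)$.

The best rank-$k$ approximation $\hat A$ of $A$ satisfies $\|\hat A-\bar A\|_F^2\le8k\|E\|^2=O(kn)$. Call a row of $\hat A$ bad if it is farther than $D/8$ from its center. There are $O(k^2/\Delta'^2)=o(n)$ bad rows.

For each row of $\hat A$, list the normalized indicator of the rows within distance $D/4$ of it. For a good row of community $c$, this set contains all good rows of $c$ and no other good row. Any bad row in it is within $3D/8$ of the center of $c$, which can hold for only one $c$. So for all but $o(k)$ communities, some listed set differs from the set of pure rows of $c$ in $o(n/k)$ places. Its cosine with $\Pi^c$ is $1-o(1)$ in the MMSB and $1/\sqrt3-o(1)$ in the MMSF. \qed

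\section{Standard Concentration Bounds}

\begin{proposition}[Bernstein's inequality \cite{Tropp}]\label{prop:bern}
Let $X_j$ be independent centered random matrices of dimensions polynomial in $n$, with $\|X_j\|\le\beta$. Suppose $\|\sum_j\E X_jX_j^\top\|$ and $\|\sum_j\E X_j^\top X_j\|$ are at most $V$. Except with negligible probability,
$\|\sum_jX_j\|=O(\sqrt V\log n+\beta\log^2n)$.
\end{proposition}

We also use Hoeffding's inequality and two facts from \cite{Ver}. First, independent centered variables $X_1,\dots,X_n$ with bounded sub-exponential norms satisfy
\[
\Pbb\Bigl(\Bigl|n^{-1/2}\sum_jX_j\Bigr|>t\Bigr)\le2\exp\bigl(-c\min(t^2,t\sqrt n)\bigr).
\]
Second, an $n\times n$ matrix whose entries are centered, uniformly sub-Gaussian and independent (possibly up to symmetry) has norm $O(\sqrt n)$ with probability $1-o(1)$.

\end{document}
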